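# Envelope-Free PAC-Bayes Certificates for Physics-Informed Machine Learning at Every Reynolds Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees on the error of a physics-informed model typically rest on unverifiable tail assumptions, or on stability constants that grow exponentially with time and with the velocity gradient. We show that an energy inequality can replace both. From point values alone, we certify the population squared error of a model and the input-gradient energy of that error. The result covers every Leray–Hopf weak solution of the three-dimensional Navier–Stokes equations and needs no bound on the solution or its gradient. For a fixed model that accounts for the initial energy and fits exact readings closely enough, $O(\varepsilon^{-1}\ln(1/\delta))$ readings certify a relative squared error $\varepsilon$, whatever the viscosity, horizon or dimension. A PAC-Bayes version covers learned posteriors and arbitrary symmetric noise. When the initial energy is known only crudely, a second certificate has no additive tail term and no Grönwall factor, and it can also certify that the unknown solution is regular. Lower bounds built from exact smooth flows show that the first certificate has the optimal rate in the vanishing-viscosity limit. They also show that the factor $\nu^{-3/2}$ in the sample size of the second is necessary, up to logarithms.

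## 1 Introduction

Physics-informed machine learning (PIML) fits a model both to a partial differential equation (PDE) and to measurements. The physical losses involve only known functions and can be evaluated anywhere. The data-fidelity loss involves the unknown solution, is unbounded, and is observed at few points. We ask what the physics contributes to certifying this loss.

Two approaches are available. The statistical approach of Nguyen, Habrard and Guedj (2026) bounds the generalisation gap through the input-gradient energy of each loss. Their certificate is conditional on three population assumptions, including a prescribed gradient envelope. With scarce data it can exceed the test risk by three orders of magnitude, mostly because of the resulting tail correction. They leave open how to sharpen this correction, how physical constraints affect the generalisation of the data-fidelity loss, and how such bounds scale to the Navier–Stokes equations. The stability approach instead bounds the error by the PDE residual. For Navier–Stokes, the estimate of De Ryck et al. (2024) assumes a classical solution and carries a Grönwall factor exponential in $T\|\nabla u^\star\|_\infty$.

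Neither source of information suffices alone. Samples give no upper confidence bound on the mean of an unrestricted loss (Bahadur and Savage, 1956), nor on a Sobolev energy (Donoho, 1988). Residuals give no control that is uniform in the viscosity (Example 2.2).

Our starting point is that the two sources are one-sided in opposite directions. Measurements bound the energy of the solution from below, and physics bounds it from above. If a model matches the solution on a set that carries almost all the available energy, no energy is left for large errors between the measurement points. This also applies to the dissipated energy, which is an input-gradient energy and is never observed.

We make three contributions. First, we turn this idea into an envelope-free PAC-Bayes certificate for the error and its gradient, with no stability constant (Corollary 3.2 and Theorem 3.3). Second, for three-dimensional Navier–Stokes we show that the generalisation gap of the data loss is a vanishing fraction of the total physics-informed risk. This gives an error bound linear in the losses and a regularity test based on finitely many numbers (Theorem 3.6 and Corollary 3.7). Third, we prove matching lower bounds against all certification procedures (Theorem 5.1).

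## 2 Preliminaries

### 2.1 Physics-informed machine learning

Let $\Omega$ be the unit torus $\mathbb T^d$, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega)$. Let $D$ be the uniform distribution of $z=(t,x)$ on $Q=(0,T)\times\Omega$. The symbols $\nabla$ and $\nabla^2$ denote the spatial gradient and Laplacian, and $|\cdot|$ is the Euclidean or Frobenius norm.

The unknown field is $u^\star\in L^2(Q;\mathbb R^n)$. The viscosity $\nu\ge0$ and the force $f\in L^2(Q)$ are known, and $\nabla u^\star\in L^2(Q)$ if $\nu>0$. A model is a field $u_\theta\in C^2(\overline Q)$, with error $w_\theta=u_\theta-u^\star$. All dependence on $\theta$ is measurable. Sections 3.1 and 3.2, except Remark 3.5, also apply to a bounded Lipschitz domain of unit volume when $u^\star$ and $u_\theta$ vanish on its boundary.

**Assumption 2.1 (Energy inequality).** For a known $E_0$ and almost every $t$,
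$$
\|u^\star(t)\|^2+2\nu\int_0^t\|\nabla u^\star\|^2\le E_0+2\int_0^t\langle f,u^\star\rangle .
$$

Our main example is the Navier–Stokes system
$$
\partial_tu+u\cdot\nabla u+\nabla p-\nu\nabla^2u=f,\qquad \operatorname{div}u=0. \tag{1}
$$
A *Leray–Hopf solution* is a weakly continuous weak solution in $L^\infty_tL^2_x\cap L^2_tH^1_x$ that satisfies the energy inequality starting from time $0$ and from almost every later time. We call these starting times *admissible*. For such solutions Assumption 2.1 holds by definition with any $E_0\ge\|u^\star(0)\|^2$. It also holds for energy-admissible Euler flows, incompressible transport, and the viscous Burgers and heat equations.

The sample is $S=\{(z_j,y_j)\}_{j=1}^m$ with $y_j=u^\star(z_j)+\xi_j$. The $z_j$ are i.i.d. with a known density $q>0$ relative to $D$. The $\xi_j$ are i.i.d., independent of the locations, and symmetric ($\xi$ and $-\xi$ have the same law). **The noise law is otherwise unknown and need not have any moment.** We write $e_\theta=u_\theta(z)-y$ for the observed misfit.

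Put $\beta(t)=2\nu(T-t)$ and $\|v\|_\nu^2=\mathbb E_D[|v|^2+\beta|\nabla v|^2]$. The data risk and the *energy risk* are
$$
\mathcal R_d(\theta)=\mathbb E_D|w_\theta|^2,\qquad 
\mathcal E(\theta)=\|w_\theta\|_\nu^2\ \ge\ \mathcal R_d(\theta)+\nu\int_0^{T/2}\|\nabla w_\theta\|^2 .
$$
For (1), the residual of a divergence-free model with pressure $p_\theta$ is
$$
r_\theta=\partial_tu_\theta+u_\theta\cdot\nabla u_\theta+\nabla p_\theta-\nu\nabla^2u_\theta-f .
$$
We set $\mathcal R_p=\mathbb E_D|r_\theta|^2$ and $\mathcal R_{ic}=\|w_\theta(0)\|^2$. A quantity is *label-free* if, like $\mathcal R_p$, it is computed from known functions without any measurement.

**Example 2.2 (Residuals alone do not suffice).** Let $k\in2\pi\mathbb N$, $\nu=k^{-2}$ and $f=0$. Then $u^\star=(0,0,e^{-t}\sin kx_1)$ solves (1). The model $(t/k,\,0,\,e^{-t}\sin(kx_1-t^2/2))$ has $\mathcal R_{ic}=0$ and $\mathcal R_p=\nu$. Its data risk stays bounded away from zero as $\nu\to0$.

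### 2.2 PAC-Bayes bounds for unbounded losses

Let $\pi$ be a prior independent of $S$, and write $F(\rho)=\mathbb E_{\theta\sim\rho}F(\theta)$. Suppose that $\mathbb E_Se^{\varphi(\theta,S)}\le1$ for every $\theta$. Markov's inequality and the Donsker–Varadhan formula give, with probability at least $1-\delta$ and for all $\rho$ simultaneously,
$$
\mathbb E_{\theta\sim\rho}\,\varphi(\theta,S)\le \mathrm{KL}(\rho\|\pi)+\ln\tfrac1\delta . \tag{2}
$$
For a learning rule $S\mapsto\rho_S\ll\pi$, apply Markov's inequality to $e^\varphi/(d\rho_S/d\pi)$. This gives the single-draw form (Blanchard and Fleuret, 2007): with probability at least $1-\delta$ over $S$ and $\theta\sim\rho_S$,
$$
\varphi(\theta,S)\le\ln\tfrac{d\rho_S}{d\pi}(\theta)+\ln\tfrac1\delta . \tag{3}
$$
Tail assumptions usually enter through the exponential moment of $\varphi$. We derive the required control from the physics.

## 3 Energy-based PAC-Bayes bounds for PIML

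### 3.1 From the energy inequality to an observable loss

Set $b=(T-t)f$ and define the label-free quantities
$$
\Delta(\theta)=E_0-\|u_\theta\|_\nu^2+2\mathbb E_D[b\cdot u_\theta],\qquad
a_\theta=|u_\theta-b|^2+\beta|\nabla u_\theta|^2,\qquad
h_\theta=u_\theta-b-\beta\nabla^2u_\theta .
$$
The *defect* $\Delta$ is the energy for which the model does not account. Physics-informed training controls it. Indeed, for (1) the energy identity of a divergence-free model gives
$$
\Delta=E_0-\|u_\theta(0)\|^2-2\mathbb E_D[(T-t)\,r_\theta\cdot u_\theta].
$$
Hence, when $E_0=\|u^\star(0)\|^2$,
$$
\Delta(\theta)\le2\sqrt{E_0\mathcal R_{ic}(\theta)}+2T\sqrt{\mathcal R_p(\theta)\,\mathbb E_D|u_\theta|^2}. \tag{4}
$$

Let $\psi_\tau$ be the projection of $\mathbb R^n$ onto the closed ball of radius $\tau$.

**Lemma 3.1 (Energy comparison).** *Suppose Assumption 2.1 holds. For $\tau\ge0$, with expectations over $z\sim D$ and $\xi$, let*
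$$
A=\mathbb E[h_\theta\cdot\psi_\tau(e_\theta)],\qquad B=\mathbb E\big[a_\theta\mathbf 1\{|e_\theta|>\tau\}\big].
$$
*Then*
$$
\mathcal E(\theta)\le\Delta(\theta)+2A+2\sqrt{2B\,\mathcal E(\theta)} .
$$
*If $\xi=0$, then $2B$ may be replaced by $B$.*

The left side involves an unbounded error and its unobserved gradient. The integrands of $A$ and $B$ use only observed values and are dominated by known functions. A misfit above $\tau$ is charged in $B$ at the model's own energy density, however large it is.

**Corollary 3.2 (Sample size independent of the Reynolds number).** *Suppose Assumption 2.1 holds with $f=0$, and let $\xi=0$. Fix a nonzero model and draw the $z_j$ with density $a_\theta/\|u_\theta\|_\nu^2$. With probability at least $1-\delta$,*
$$
\boxed{\ \mathcal E(\theta)\le2\Delta(\theta)+4\,\mathbb E_D|h_\theta|\cdot\max_{j\le m}|u_\theta(z_j)-y_j|+\frac{4\ln(1/\delta)}m\,\|u_\theta\|_\nu^2\ } \tag{5}
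$$

For $\delta=0.1$ and $m=1000$, the last term is below one per cent of the model's energy. This holds for every $\nu$, $T$ and $d$, even if the solution is unstable, singular or non-unique. Together, (4) and (5) bound the error by the physical losses and the observed misfit.

### 3.2 Envelope-free generalisation bound

We now allow noise, any known design, and a learned posterior. Fix $\tau,\lambda>0$ and $s\in(0,1)$ before seeing $S$. Define a surrogate loss and its label-free majorant by
$$
X_\theta=\frac{2h_\theta\cdot\psi_\tau(e_\theta)+\frac2s\,a_\theta\mathbf 1\{|e_\theta|>\tau\}}{q},\qquad
\overline X_\theta=\frac{2\tau|h_\theta|+\frac2s\,a_\theta}{q}.
$$
Let $X^\lambda_\theta=\min\{X_\theta,\frac1{2\lambda}\}$, and let $X^\lambda_{\theta,j}$ be its value at the $j$-th observation. Set
$$
\mathcal T(\theta)=\mathbb E_D\Big[q\,\big(\overline X_\theta-\tfrac1{2\lambda}\big)_+\Big],\qquad
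\widehat F(\theta)=\Delta(\theta)+\mathcal T(\theta)+\frac1m\sum_{j=1}^m\Big(X^\lambda_{\theta,j}+\lambda(X^\lambda_{\theta,j})^2\Big).
$$

**Theorem 3.3 (Envelope-free PAC-Bayes certificate).** *Suppose Assumption 2.1 holds. With probability at least $1-\delta$, simultaneously for all $\rho\ll\pi$ under which $\widehat F$ is integrable,*
$$
\mathcal R_d(\rho)\le\mathcal E(\rho)\le\mathcal B_1(\rho):=\frac1{1-s}\left[\widehat F(\rho)+\frac{\mathrm{KL}(\rho\|\pi)+\ln(1/\delta)}{\lambda m}\right].
$$

The term $\mathcal T$ is label-free. Apart from $E_0$, no population quantity of $u^\star$ appears in $\mathcal B_1$. A poor choice of $(\tau,\lambda,s)$ loosens the certificate but cannot invalidate it. The next result describes its size when an accurate posterior exists.

**Proposition 3.4 (Size of the certificate).** *Let $q=1$ and let $\rho_0$ be independent of $S$. Suppose that, for some $G,H,\varsigma>0$, we have $a_\theta\le G$ and $|h_\theta|\le H$ for $\rho_0$-almost every $\theta$, and $\mathcal R_d(\rho_0)+\mathbb E|\xi|^2\le\varsigma^2$. Suppose $K=\mathrm{KL}(\rho_0\|\pi)+\ln(1/\delta)\ge1$. For $\tau=\varsigma\sqrt{m/K}$ and $1/\lambda=4(\tau H+G/s)$,*
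$$
\mathbb E_S\Big[(1-s)\mathcal B_1(\rho_0)-\Delta(\rho_0)-2H\sqrt{\mathcal R_d(\rho_0)}\Big]_+\le11\left(H\varsigma\sqrt{\frac Km}+\frac{GK}{sm}\right).
$$

**Remark 3.5 (Avoiding derivatives of the model).** On the torus, the difference quotients $\nabla^\epsilon_iv(x)=(v(x+\epsilon\mathbf e_i)-v(x))/\epsilon$ satisfy $\|\nabla^\epsilon u^\star\|\le\|\nabla u^\star\|$. Lemma 3.1 and Theorem 3.3 remain true with $\nabla^\epsilon$ in $\|\cdot\|_\nu$, the discrete Laplacian in $h_\theta$, and
$$
a_\theta=|u_\theta-b|^2+\beta\sum_i\big(|\nabla_i^\epsilon u_\theta(x)|^2+|\nabla_i^\epsilon u_\theta(x-\epsilon\mathbf e_i)|^2\big).
$$
For $q=1$ and bounded $f$, every label-free integrand then has an explicit bound in terms of the network's output range. Hoeffding's inequality on unlabelled points therefore certifies these integrals.

### 3.3 Multiplicative refinement for Navier–Stokes

Theorem 3.3 is informative when $E_0$ is accurate. With more observations a crude bound suffices, because dissipation prevents the error of a model with small residual from concentrating.

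Let $u^\star$ be a Leray–Hopf solution of (1) on $\mathbb T^3$, with $\nu>0$ and smooth $f$. Let $q=1$, and let the models be smooth and divergence-free. Choose label-free bounds $L=L(\theta)>0$ and $I=I(\theta)$ with
$$
L\ge\sup_Q|\nabla u_\theta|,\qquad I\ge\mathcal R_{ic}(\theta).
$$
If the initial condition is unknown, take $I=(\sqrt{E_0}+\|u_\theta(0)\|)^2$. Fix $t_0\in[0,T)$, put $\chi(t)=\min\{1,e^{L(t-t_0)}\}$, and define
$$
\mathcal R_\chi=\mathbb E_D[\chi|w_\theta|^2],\qquad 
\widehat{\mathcal R}_\chi=\frac1m\sum_j\chi(t_j)|u_\theta(z_j)-y_j|^2,
$$
$$
\mathcal P=\frac{\mathcal R_p}{4L^2}+\frac{e^{-Lt_0}I}{4LT},\qquad 
N=LT\Big(1+\frac L\nu\Big)^{3/2}.
$$
For $t_0=0$, the first two quantities are the usual population and empirical data risks.

**Theorem 3.6 (Physics controls the generalisation gap of the data loss).** *There is a universal constant $C_0$ with the following property. For any learning rule, put $K=\ln\frac{d\rho_S}{d\pi}(\theta)+\ln\frac2\delta$. With probability at least $1-\delta$ over $S$ and $\theta\sim\rho_S$, we have $K\ge0$ and*
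$$
\mathcal R_\chi-\widehat{\mathcal R}_\chi\le\Big(\frac{C_0NK}{m}\Big)^{2/5}(\mathcal R_\chi+\mathcal P). \tag{6}
$$
*On this event, if $m\ge6C_0NK$, then $\mathcal R_\chi\le2\widehat{\mathcal R}_\chi+\mathcal P$ and, for every $t\in[t_0,T]$,*
$$
\|w_\theta(t)\|^2+2\nu\int_{t_0}^t\|\nabla w_\theta\|^2\le\mathcal B_2:=8LT\,\widehat{\mathcal R}_\chi+\frac{2T}{L}\mathcal R_p+2e^{-Lt_0}I . \tag{7}
$$

There is no additive sampling term in (7). The initial error is damped by $e^{-Lt_0}$, whereas a stability estimate amplifies it exponentially. An overestimate of $E_0$ therefore costs only a logarithmic increase in $Lt_0$.

**Corollary 3.7 (Certificate of regularity).** *There are universal constants $c,C>0$ such that, whenever (7) holds with $\mathcal B_2\le c\,\nu^{5/2}L^{-1/2}$,*
$$
\|\nabla u^\star(t)-\nabla u_\theta(t)\|^2\le CL\mathcal B_2/\nu\qquad\text{for all }t\in[t_0+1/L,\,T].
$$
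*In particular, $u^\star$ is a strong solution, free of singularities, on this interval.*

Regularity of the solution is thus a conclusion drawn from finitely many point values. The sample size and accuracy required are polynomial in $L$, $T$ and $1/\nu$.

## 4 Bound-aware algorithm

Theorem 3.3 leads to a three-step procedure.

1. Train a reference model on the physical losses, which controls its defect by (4), and centre $\pi$ at it. If measurement locations can be chosen, take $q$ proportional to its energy density $a_\theta$, mixed with the uniform density.
2. Fix a finite grid $\mathcal G$ of triples $(\tau,\lambda,s)$ and replace $\delta$ by $\delta/|\mathcal G|$.
3. Collect $S$, minimise $\mathcal B_1(\rho)$ over $\rho$ and $\mathcal G$, and report the value reached.

For each triple, the objective is a free energy whose Gibbs distribution is $d\rho\propto e^{-\lambda m\widehat F}d\pi$. Since the theorem is uniform in $\rho$, approximate minimisation over Gaussian posteriors also gives a valid certificate. No calibration sample is needed.

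## 5 Optimality

We compare our bounds with every procedure that knows the equation, $E_0$ and the noise law, and has unlimited computation. Let $d=n=3$, $f=0$, $q=1$ and $\xi\sim\mathcal N(0,\sigma^2I_3)$ with $\sigma>0$. Let $\delta\le1/16$ and $K=\ln(1/\delta)$. Write $\mathbb P_v$ for the law of $S$ when $u^\star=v$.

For a fixed model $u$, a statistic $\mathsf C(S)$ is a *valid certificate* if
$$
\mathbb P_v\big(\mathsf C\ge\mathbb E_D|u-v|^2\big)\ge1-\delta
$$
for every smooth solution $v$ of (1) with $\|v(0)\|^2\le E_0$. The best value attainable when the model is exactly right is
$$
\Gamma_\nu(u)=\inf\{x:\ \mathbb P_u(\mathsf C\le x)\ge\tfrac12\text{ for some valid }\mathsf C\}.
$$
Define $\Gamma'_\nu(u)$ in the same way for the late-time risk $\mathbb E_D[|u-v|^2\mathbf 1\{t\ge T/2\}]$. A field is *planar* if it is independent of $x_3$ and its third component vanishes.

**Theorem 5.1 (Matching lower bounds).**

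*(i) **Every planar flow.** Let $u_0\ne0$ be smooth, planar and divergence-free, with $\Delta=E_0-\|u_0\|^2\ge0$. Let $u^\nu$ solve (1) from $u_0$. There are $c_1,c_2>0$, depending only on $(u_0,T,E_0,\sigma)$, such that for $m\ge c_2K$,*
$$
\Delta+c_1\sqrt{K/m}\ \le\ \liminf_{\nu\to0}\Gamma_\nu(u^\nu)\ \le\ \sup_{0<\nu\le1}\Gamma_\nu(u^\nu)\ \le\ \Delta+c_2\sqrt{K/m}.
$$

*(ii) **All three terms.** Let $u=(U,0,0)$ with $U>0$ and $\Delta=E_0-U^2\ge0$. Suppose $m\ge K\max\{1,\sigma^2/U^2\}$, and put*
$$
\Psi=\Delta+\sigma U\sqrt{K/m}+U^2K/m .
$$
*Then $\Psi/4\le\liminf_{\nu\to0}\Gamma_\nu(u)\le\sup_{\nu>0}\Gamma_\nu(u)\le88\Psi$.*

*(iii) **Crude energy bound.** Let $u=0$, $E_0=\kappa\sigma^2$ with $\kappa\ge3$, and $\ell=\sqrt{\nu T}\le1/4$. For universal $c,C>0$:*

- *if $m\ge CK\ell^{-3}(\ln\kappa)^{5/2}$, then $\Gamma'_\nu(0)\le13E_0/\kappa$;*
- *if $m\le c\,\ell^{-3}(\ln(\kappa/\ell))^{-3/2}$, then $\liminf_{\sigma\to0}\Gamma'_\nu(0)/E_0\ge c$.*

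The upper bounds are attained by Theorem 3.3 in (i) and (ii), and by Theorem 3.6 in (iii).

Part (i) identifies the exact limit of certification. As $\nu\to0$ and then $m\to\infty$, the best certificate for any smooth planar flow tends to the energy defect. In this limit the full Navier–Stokes system gives no more than its energy inequality.

Part (iii) gives the price of not knowing the initial energy accurately. A sample size independent of $\nu$ becomes one of order $\nu^{-3/2}$, up to logarithms.

## 6 Conclusion

Physical constraints affect the generalisation of the data-fidelity loss in two provable ways. An energy budget limits the error that can lie between measurement points, at every Reynolds number. Dissipation limits how sharply the error can concentrate, which removes the tail term once the sample is large enough. Neither mechanism needs an envelope or a smoothness assumption on the solution, and both control the input-gradient energy of the error. Appendix B states the limitations.

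## A Complete Proofs of Theoretical Results

### A.1 Auxiliary lemmas

We use the following classical facts.

**(F1)** (Robinson et al., 2016.) On $\mathbb T^3$, for $\nu>0$ and smooth $f$, every divergence-free $H^1$ datum has a strong solution. It is continuous in $H^1$, persists while its $H^1$ norm stays bounded, and coincides with every Leray–Hopf solution from the same datum. If $f=0$ and the datum is smooth, has zero mean and is small enough in $H^1$, the solution $v$ is global and smooth, and $\|\nabla v(t)\|$ is non-increasing.

**(F2)** (Majda and Bertozzi, 2002.) For $f=0$, smooth planar data have global smooth solutions for all $\nu\ge0$. On $[0,T]$ their derivatives are bounded uniformly in $\nu\in[0,1]$, and they converge in $L^\infty_tL^2_x$ to the Euler solution as $\nu\to0$. The Euler solution conserves energy and mean.

**(F3)** For the Gaussian observations of Section 5, tensorisation gives
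$$
\mathrm{TV}(\mathbb P_v,\mathbb P_{v'})\le m\,\mathbb E_D\min\{1,|v-v'|/\sigma\},\qquad 
\mathrm{KL}(\mathbb P_v\|\mathbb P_{v'})=\frac{m\,\mathbb E_D|v-v'|^2}{2\sigma^2}.
$$

**Lemma A.1 (Relative energy).** *In the setting of Section 3.3, for admissible $t'$ and all $t\in[t',T]$,*
$$
\|w(t)\|^2+2\nu\int_{t'}^t\|\nabla w\|^2\le\|w(t')\|^2+\int_{t'}^t\Big(3L\|w\|^2+\frac{\|r\|^2}L\Big).
$$

*Proof.* This is the usual weak–strong computation. Test the equation for $u^\star$ with $u=u_\theta$ and substitute the equation for $\partial_tu$. Since $\langle w\cdot\nabla u,u\rangle=0$,
$$
\langle u^\star,u\rangle\Big|_{t'}^t=\int_{t'}^t\Big(\langle r+f,u^\star\rangle+\langle f,u\rangle+\langle w\cdot\nabla u,w\rangle-2\nu\langle\nabla u^\star,\nabla u\rangle\Big).
$$
Subtract twice this identity from the sum of the energy inequality for $u^\star$ and the energy identity for $u$. The remaining source term is $2\langle r,w\rangle-2\langle w\cdot\nabla u,w\rangle$, which is at most $3L\|w\|^2+\|r\|^2/L$. ∎

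**Lemma A.2 (Hidden vortices).** *Let $\bar u$ be a smooth planar Euler solution and let $\gamma>0$. There are smooth planar Euler solutions $v_k$ such that $v_k\to\bar u$ in $C([0,T];L^1)$ and $\|v_k(0)\|^2\to\|\bar u(0)\|^2+\gamma$.*

*Proof.* On $\mathbb T^2$, the Biot–Savart operator $\mathcal K$ recovers a mean-zero divergence-free field from its curl. It is convolution with an integrable kernel, so it is bounded on $L^1$.

Let $j_k$ be a smooth non-negative approximate identity and put $g_k=\mathcal K(j_k-1)$. Since $\sum_{n\in\mathbb Z^2\setminus\{0\}}|n|^{-2}=\infty$, Parseval's identity and Fatou's lemma give $\|g_k\|\to\infty$.

Let $v_k$ be the Euler solution from $\bar u(0)+\sqrt\gamma\,g_k/\|g_k\|$, and put $\omega_k=\operatorname{curl}(v_k-\bar u)$. Then $\|\omega_k(0)\|_{L^1}\le2\sqrt\gamma/\|g_k\|\to0$. The means of $v_k$ and $\bar u$ agree at all times, so $v_k-\bar u=\mathcal K\omega_k$ and
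$$
\partial_t\omega_k+v_k\cdot\nabla\omega_k=-(\mathcal K\omega_k)\cdot\nabla\operatorname{curl}\bar u .
$$
The flow of $v_k$ preserves area. Hence
$$
\|\omega_k(t)\|_{L^1}\le\|\omega_k(0)\|_{L^1}+C_{\bar u}\int_0^t\|\omega_k\|_{L^1},
$$
with $C_{\bar u}$ independent of $k$. Grönwall's lemma gives the $L^1$ convergence. Since $\bar u(0)$ is bounded, the cross term in $\|v_k(0)\|^2$ tends to zero. ∎

### A.2 Proofs of Lemma 3.1 and Corollary 3.2

We drop the index $\theta$. Gradient terms are absent when $\nu=0$.

**Step 1: the budget makes the risk linear in the error.** Averaging Assumption 2.1 over $t\in(0,T)$ gives $\|u^\star\|_\nu^2-2\mathbb E_D[b\cdot u^\star]\le E_0$. Substituting $u^\star=u-w$ yields
$$
\mathcal E\le\Delta+2\mathcal L(w),\qquad \mathcal L(v):=\mathbb E_D[(u-b)\cdot v+\beta\nabla u:\nabla v]. \tag{8}
$$

**Step 2: truncation.** Both $\psi=\psi_\tau$ and $\phi=\mathrm{id}-\psi$ are 1-Lipschitz, because $\psi$ is a projection onto a convex set. For a fixed vector $\xi$, write $w=g_\xi+\zeta_\xi$ with
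$$
g_\xi=\psi(w-\xi)-\psi(-\xi),\qquad \zeta_\xi=\phi(w-\xi)-\phi(-\xi).
$$
If $\nu>0$, both are Lipschitz functions of $w$ and so lie in $L^2_tH^1_x$, with zero trace in the Dirichlet case. Integration by parts gives $\mathcal L(g_\xi)=\mathbb E_D[h\cdot g_\xi]$. Since $\psi$ is odd and bounded and $\xi$ is symmetric, $\mathbb E\psi(-\xi)=0$. As $e=w-\xi$, we obtain $\mathbb E_\xi\mathcal L(g_\xi)=A$.

**Step 3: the remainder.** Let $F_\xi=\{z:|w(z)-\xi|>\tau\text{ or }|\xi|>\tau\}$. Outside $F_\xi$ we have $\zeta_\xi=0$, and the gradient of a Sobolev function vanishes almost everywhere on its zero set. By the Lipschitz property,
$$
|\zeta_\xi|\le|w|\mathbf 1_{F_\xi},\qquad|\nabla\zeta_\xi|\le|\nabla w|\mathbf 1_{F_\xi}\quad\text{a.e.}
$$
The Cauchy–Schwarz inequality gives
$$
\mathbb E_\xi\mathcal L(\zeta_\xi)\le\big(\mathcal E\cdot\mathbb E[a\mathbf 1_{F_\xi}]\big)^{1/2}.
$$
If $\xi=0$, the last expectation equals $B$. In general, $|w-\xi|\le\tau<|\xi|$ implies $|w+\xi|\ge2|\xi|-|w-\xi|>\tau$. By symmetry, for each $z$,
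$$
\mathbb P_\xi(z\in F_\xi)\le\mathbb P_\xi(|w-\xi|>\tau)+\mathbb P_\xi(|w+\xi|>\tau)=2\mathbb P_\xi(|e|>\tau).
$$
Thus $\mathbb E[a\mathbf 1_{F_\xi}]\le2B$. Inserting Steps 2 and 3 into (8) proves the lemma. ∎

For Remark 3.5, use summation by parts in Step 2. In Step 3, use
$$
|\nabla_i^\epsilon\zeta_\xi(x)|\le|\nabla_i^\epsilon w(x)|\max\{\mathbf 1_{F_\xi}(x),\mathbf 1_{F_\xi}(x+\epsilon\mathbf e_i)\}.
$$

*Proof of Corollary 3.2.* The noiseless lemma and $2\sqrt{B\mathcal E}\le\mathcal E/2+2B$ give, for every $\tau\ge0$,
$$
\mathcal E\le2\Delta+4\tau\,\mathbb E_D|h|+4\|u\|_\nu^2\,\mu(|w|>\tau), \tag{9}
$$
where $\mu$ is the sampling distribution. Put $\alpha=\ln(1/\delta)/m$. If $\alpha\ge1$, take $\tau=0$. Otherwise let $\tau_*=\inf\{\tau\ge0:\mu(|w|>\tau)\le\alpha\}$, so that
$$
\mu(|w|>\tau_*)\le\alpha\le\mu(|w|\ge\tau_*).
$$
With probability at least $1-(1-\alpha)^m\ge1-\delta$, we have $\max_j|w(z_j)|\ge\tau_*$. Apply (9) at $\tau_*$. ∎

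### A.3 Proofs of Theorem 3.3 and Proposition 3.4

Expectations of $X_\theta$ are taken under the law of one observation. By Lemma 3.1 and $2\sqrt{2B\mathcal E}\le s\mathcal E+2B/s$,
$$
(1-s)\mathcal E\le\Delta+\mathbb EX_\theta\le\Delta+\mathcal T+\mathbb EX^\lambda_\theta .
$$
These expectations are finite because $|X_\theta|\le\overline X_\theta$, which is integrable. Apply $e^{x-x^2}\le1+x$, valid for $x\ge-1/2$, to $x=-\lambda X_\theta^\lambda$. This gives
$$
\mathbb E\exp\big(-\lambda X_\theta^\lambda-\lambda^2(X_\theta^\lambda)^2\big)\le\exp(-\lambda\mathbb EX_\theta^\lambda).
$$
By independence, $\varphi=\lambda m\big((1-s)\mathcal E-\widehat F\big)$ satisfies $\mathbb E_Se^\varphi\le1$. The theorem follows from (2). ∎

*Proof of Proposition 3.4.* We have $\overline X_\theta\le1/(2\lambda)$, so $\mathcal T=0$ and $X^\lambda_\theta=X_\theta$. Put $Z=H\varsigma\sqrt{K/m}+GK/(sm)$, so that $K/(\lambda m)=4Z$. The expectations below also average over $\theta\sim\rho_0$.

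Since $\mathbb E|e_\theta|^2\le\varsigma^2$, Markov's inequality gives $\mathbb P(|e_\theta|>\tau)\le K/m$. Also $|g_\xi|\le|w_\theta|$ in Step 2 above. Hence
$$
\mathbb EX_\theta\le2H\sqrt{\mathcal R_d(\rho_0)}+2Z,\qquad 
V:=\mathbb EX_\theta^2\le8H^2\varsigma^2+\frac{8G^2K}{s^2m}.
$$
Using $\lambda\le1/(4\tau H)$ on the first term and $\lambda\le s/(4G)$ on the second gives $\lambda V\le2Z$.

The empirical mean of $\mathbb E_{\rho_0}X_{\theta,j}$ has expected absolute deviation at most
$$
\sqrt{V/m}\le\lambda V+\frac1{4\lambda m}\le3Z .
$$
The empirical quadratic term in $\widehat F(\rho_0)$ has mean $\lambda V\le2Z$. The contributions sum to $(2+3+2+4)Z=11Z$. ∎

### A.4 Proof of Theorem 3.6

Fix $\theta$ and put $W=\mathcal R_\chi+\mathcal P$.

**Step 1: the risk controls the gradient energy.** Multiply Lemma A.1 by $\chi'(t')\ge0$ and integrate over $t'\in(0,t)$. Add $\chi(0)$ times the case $t'=0$. By Fubini's theorem, $\chi'\le L\chi$ and $\chi\le1$,
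$$
\chi(t)\|w(t)\|^2+2\nu\int_0^t\chi\|\nabla w\|^2\le e^{-Lt_0}I+4LT\mathcal R_\chi+\frac{T\mathcal R_p}L=4LTW. \tag{10}
$$

**Step 2: a higher moment of the loss.** Put $v=\sqrt\chi\,w$. Hölder's and Sobolev's inequalities on $\mathbb T^3$ give
$$
\int_\Omega|v|^{10/3}\le\|v\|^{4/3}\|v\|_{L^6}^2\le C_S\|v\|^{4/3}(\|\nabla v\|^2+\|v\|^2).
$$
Integrate in time, using (10) and $\int_0^T\|v\|^2\le TW$. This yields
$$
\mathbb E_D(\chi|w|^2)^{5/3}\le C_S(4LTW)^{2/3}\Big(\frac{2L}\nu+1\Big)W\le C_1N^{2/3}W^{5/3}, \tag{11}
$$
with $C_1$ universal.

**Step 3: symmetric noise.** Fix a location and $\alpha>0$, and put $x=\alpha|w|^2$. By symmetry and $\cosh y\le e^{y^2/2}$,
$$
\mathbb E_\xi e^{-\alpha|w-\xi|^2}=e^{-x}\,\mathbb E_\xi\big[e^{-\alpha|\xi|^2}\cosh(2\alpha w\cdot\xi)\big]\le e^{-x}\,\mathbb E_\xi e^{-\alpha(1-2x)|\xi|^2}.
$$
For $x\le1/2$ this is at most $e^{-x}\le1-x+x^2/2$. For $x>1/2$ the left side is at most $1$, and $2x^{5/3}\ge x$. In both cases,
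$$
\mathbb E_\xi e^{-\alpha|w-\xi|^2}\le1-x+2x^{5/3}. \tag{12}
$$

**Step 4: change of measure.** Let $\varepsilon_S=(\mathcal R_\chi-\widehat{\mathcal R}_\chi)_+/W$, with $\varepsilon_S=0$ if $W=0$. For $W>0$ and $\eta>0$, apply (12) with $\alpha=\eta\chi(t)/W$. Together with (11), Chernoff's method gives, for $\varepsilon>0$,
$$
\mathbb P(\varepsilon_S\ge\varepsilon)\le\exp\big(-m\eta\varepsilon+2mC_1N^{2/3}\eta^{5/3}\big).
$$
Choose $\eta=(\varepsilon/(4C_1))^{3/2}/N$. The right side becomes $\exp(-2m\varepsilon^{5/2}/(C_0N))$, where $C_0=32C_1^{3/2}$.

Thus $Y=m\varepsilon_S^{5/2}/(C_0N)$ satisfies $\mathbb P(Y\ge y)\le e^{-2y}$, and so $\mathbb E_Se^Y\le2$. Applying (3) to $\varphi=Y-\ln2$ gives $0\le Y\le K$, which is (6).

If $m\ge6C_0NK$, the factor in (6) is at most $6^{-2/5}<1/2$. Hence $\mathcal R_\chi\le2\widehat{\mathcal R}_\chi+\mathcal P$ and $W\le2(\widehat{\mathcal R}_\chi+\mathcal P)$. Substituting into (10) proves (7). ∎

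### A.5 Proof of Corollary 3.7

Put $\Phi=\|w\|^2+(\nu/L)\|\nabla w\|^2$ and $\Phi_*=\nu^{5/2}L^{-1/2}$.

**Step 1: a differential inequality.** Wherever $u^\star$ is strong,
$$
\partial_tw-\nu\nabla^2w+\nabla(p_\theta-p^\star)=r-u\cdot\nabla w-w\cdot\nabla u+w\cdot\nabla w .
$$
Test with $-\nabla^2w$. Integrating the terms $u\cdot\nabla w$ and $w\cdot\nabla w$ by parts gives
$$
\tfrac12\tfrac d{dt}\|\nabla w\|^2+\nu\|\nabla^2w\|^2\le(\|r\|+L\|w\|)\|\nabla^2w\|+L\|\nabla w\|^2+\|\nabla w\|_{L^3}^3 .
$$
Since $\nabla w$ has zero mean, $\|\nabla w\|_{L^3}^3\le C\|\nabla w\|^{3/2}\|\nabla^2w\|^{3/2}$. Young's inequality yields
$$
\tfrac d{dt}\|\nabla w\|^2\le2L\|\nabla w\|^2+\frac C\nu\big(\|r\|^2+L^2\|w\|^2\big)+\frac C{\nu^3}\|\nabla w\|^6 .
$$
Multiply by $\nu/L$ and add the differential form of Lemma A.1. For a universal $C_2$,
$$
\Phi'\le C_2\Big(L\Phi+\frac{\|r\|^2}L+L\,\frac{\Phi^3}{\Phi_*^2}\Big). \tag{13}
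$$

**Step 2: restarting on a short window.** Fix $t\in[t_0+1/L,T]$. By (7), the mean of $\Phi$ over $(t-1/L,t)$ is at most $2\mathcal B_2$. So this window contains an admissible time $t'$ with $u^\star(t')\in H^1$ and $\Phi(t')\le2\mathcal B_2$. By (F1), $u^\star$ is strong after $t'$ for as long as $\Phi$ stays bounded.

The definition of $\mathcal B_2$ gives $\int_0^T\|r\|^2/L\le\mathcal B_2$. While $\Phi\le\Phi_*$ on $[t',t]$, inequality (13) and $t-t'\le1/L$ therefore give
$$
\Phi\le C\mathcal B_2,\qquad C:=e^{2C_2}(2+C_2).
$$
Take $c=1/(2C)$. Then $\Phi\le\Phi_*/2$, so by continuity $\Phi$ never reaches $\Phi_*$. The strong solution persists up to $t$, and $\Phi(t)\le C\mathcal B_2$. ∎

### A.6 Proof of Theorem 5.1

**Step 1: upper bounds.** Take the prior and posterior to be the point mass at the model.

In (i) and (ii), the model is an exact solution, so its defect is the stated $\Delta$. Use the parameters of Proposition 3.4 with $\varsigma^2=3\sigma^2$. Theorem 3.3 shows that $\mathcal B_1$ is a valid certificate. When the model is the truth, Markov's inequality gives, with probability at least $1/2$,
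$$
\mathcal B_1\le\frac{\Delta+22\big(\sqrt3H\sigma\sqrt{K/m}+GK/(sm)\big)}{1-s}.
$$
For (i), (F2) bounds $G$ and $H$ uniformly in $\nu\le1$. Take $s=\sqrt{K/m}$, which is at most $1/2$ if $c_2\ge4$. For (ii), take $G=U^2$, $H=U$ and $s=1/2$.

For (iii), apply Theorem 3.6 with $t_0=T/2$, $L=2\ln\kappa/T$ and $I=E_0$. Then $\mathcal P\le\sigma^2$ and $N\le C\ell^{-3}(\ln\kappa)^{5/2}$. So $2\widehat{\mathcal R}_\chi+\sigma^2$ is a valid certificate for the late-time risk. Under $\mathbb P_0$ we have $\mathbb E\widehat{\mathcal R}_\chi\le3\sigma^2$. The certificate is therefore at most $13\sigma^2$ with probability at least $1/2$.

**Step 2: lower bound in (i).** Let $u^0$ be the Euler solution from $u_0$, and put
$$
\Lambda=\|u_0\|+T\sup_{t\le T}\|\partial_tu^0(t)\|,\qquad \eta=\frac{\sigma}{2\Lambda}\sqrt{\frac Km}.
$$
For $m\ge\sigma^2K/\Lambda^2$ we have $\eta\le1/2$. The field $\bar u(t)=(1-\eta)u^0((1-\eta)t)$ also solves the Euler equations, and $\|\bar u(t)-u^0(t)\|\le\eta\Lambda$. By (F3),
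$$
\mathrm{KL}(\mathbb P_{u^0}\|\mathbb P_{\bar u})\le K/8. \tag{14}
$$
Moreover $E_0-\|\bar u(0)\|^2\ge\Delta+\eta\|u_0\|^2$.

Fix $0<x<\gamma<\Delta+\eta\|u_0\|^2$ and take $v_k$ from Lemma A.2. Conservation of energy, $L^1$ convergence and boundedness of $u^0$ give
$$
\mathbb E_D|u^0-v_k|^2\to\mathbb E_D|u^0-\bar u|^2+\gamma .
$$
Given $\varepsilon>0$, fix $k$ so large that
$$
\|v_k(0)\|^2\le E_0,\qquad \mathbb E_D|u^0-v_k|^2>x,\qquad \mathrm{TV}(\mathbb P_{v_k},\mathbb P_{\bar u})<\varepsilon .
$$
Let $v_k^\nu$ solve (1) from $v_k(0)$.

Suppose that $\liminf_{\nu\to0}\Gamma_\nu(u^\nu)<x$. Along a sequence $\nu\to0$ there are then valid certificates whose events $\mathcal A_\nu=\{\mathsf C_\nu\le x\}$ satisfy $\mathbb P_{u^\nu}(\mathcal A_\nu)\ge1/2$. For small $\nu$, (F2) gives $\mathbb E_D|u^\nu-v_k^\nu|^2>x$, so validity forces $\mathbb P_{v_k^\nu}(\mathcal A_\nu)\le\delta$. By (F2) and (F3), for small $\nu$,
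$$
\mathbb P_{u^0}(\mathcal A_\nu)\ge\tfrac12-\varepsilon,\qquad\mathbb P_{\bar u}(\mathcal A_\nu)\le\delta+2\varepsilon .
$$
Apply the data-processing inequality and let $\varepsilon\to0$. Since $\delta\le1/16$,
$$
\mathrm{KL}(\mathbb P_{u^0}\|\mathbb P_{\bar u})\ge\tfrac12\ln\tfrac1{4\delta}\ge K/4,
$$
which contradicts (14). Therefore
$$
\liminf_{\nu\to0}\Gamma_\nu(u^\nu)\ge\Delta+\frac{\sigma\|u_0\|^2}{2\Lambda}\sqrt{\frac Km}. \tag{15}
$$

**Step 3: lower bound in (ii).** Here $\Lambda=U$, so (15) gives the lower bound $\Delta+\frac12\sigma U\sqrt{K/m}$. It remains to prove the lower bound $U^2K/(2m)$, since the larger of the two is at least $\Psi/4$.

Put $\alpha=1-(4\delta)^{1/m}$. As $\delta\le1/16$ and $K\le m$, we have $\alpha\ge1-e^{-K/(2m)}\ge K/(4m)$. Divide the range of $x_2$ into $k$ equal strips. Let $J$ contain each strip independently with probability $\alpha$, and fix $k$ so large that $\mathbb P(|J|\le\alpha k/2)\le\delta/2$.

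Let $v_J$ equal $-u$ on the strips in $J$ and $u$ elsewhere, so that $\mathbb E_D|u-v_J|^2=4U^2|J|/k$. The shear flow $v_J^\nu(t)=e^{\nu(t+1)\nabla^2}v_J$ is a smooth solution of (1) with initial energy at most $U^2$. It tends to $v_J$ in $L^2(Q)$ as $\nu\to0$.

Suppose that, along a sequence $\nu\to0$, there are valid certificates whose events $\mathcal A_\nu=\{\mathsf C_\nu\le2\alpha U^2\}$ satisfy $\mathbb P_u(\mathcal A_\nu)\ge1/2$. For each of the finitely many $J$ with $|J|>\alpha k/2$, validity and (F3) give $\mathbb P_{v_J}(\mathcal A_\nu)\le\delta+o(1)$. Hence
$$
\mathbb E_J\mathbb P_{v_J}(\mathcal A_\nu)\le3\delta/2+o(1).
$$
On the other hand, given the locations and the noise, $J$ avoids all sampled strips with probability at least $(1-\alpha)^m=4\delta$. In that case the data coincide with those generated by $u$. Thus $\mathbb E_J\mathbb P_{v_J}(\mathcal A_\nu)\ge2\delta$, a contradiction. We conclude that $\liminf_{\nu\to0}\Gamma_\nu(u)\ge2\alpha U^2\ge U^2K/(2m)$.

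**Step 4: lower bound in (iii).** Fix a smooth divergence-free field $V$ supported in the unit ball of $\mathbb R^3$, with $\|V\|_{L^2}=1$. On the torus, put $v_0(x)=\ell^{-3/2}V(x/\ell)$, which has zero mean, and $v(t)=e^{\nu t\nabla^2}v_0$. Jensen's inequality applied to the Fourier coefficients gives
$$
\|v(t)\|^2\ge\exp(-2\nu t\|\nabla v_0\|^2)\ge\exp(-2\|\nabla V\|_{L^2}^2)=:c_V\qquad(t\le T).
$$
We have $\|v_0\|_{L^1}\le1$, and the heat kernel has variance at most $2\ell^2$ in each coordinate. By the Gaussian tail bound, the $L^1$ mass of $v(t)$ outside the ball of radius $(1+R)\ell$ is at most $2^{3/2}e^{-R^2/8}$. Taking $R^2=24\ln(\kappa/\ell)$ gives
$$
\mathbb E_D\min\{1,\sqrt\kappa\,|v|\}\le C\ell^3(\ln(\kappa/\ell))^{3/2}. \tag{16}
$$

Let $v^\sigma$ solve (1) from $\sqrt{E_0}\,v_0$, and let $\sigma\to0$ with $\kappa$, $\nu$ and $T$ fixed. By (F1), $v^\sigma$ is smooth for small $\sigma$, and its $H^1$ norm is $O(\sigma)$. Thus $\|v^\sigma\otimes v^\sigma\|=O(\sigma^2)$. The energy estimate for $v^\sigma-\sqrt{E_0}\,v$ then shows that $v^\sigma/\sqrt{E_0}\to v$ in $L^2(Q)$.

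For small $\sigma$, the late-time risk of the model $0$ against $v^\sigma$ therefore exceeds $c_VE_0/4$. If $c$ is small enough, (16) and (F3) also give $\mathrm{TV}(\mathbb P_0,\mathbb P_{v^\sigma})\le1/4$. Every valid certificate then satisfies
$$
\mathbb P_0(\mathsf C\le c_VE_0/4)\le\delta+\tfrac14<\tfrac12 .
$$
Hence $\Gamma_\nu'(0)\ge c_VE_0/4$. ∎

## B Limitations

Our results count measurements. The label-free quantities $\Delta$, $\mathcal T$, $\mathcal R_p$ and $L$ must still be bounded by computation, which can be expensive. The design must be known, and the noise must be symmetric and independent of location. We report no numerical experiments.

Corollary 3.2 makes the number of readings independent of the Reynolds number. It does not do the same for their precision, because $h_\theta$ contains $\nu\nabla^2u_\theta$. This is unavoidable when gradients are certified. For $k\in2\pi\mathbb N$ and $\nu=k^{-4/3}$, the fields
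$$
u^\pm=\nu^{1/4}(\pm1,\ \sin kx_1\mp\cos kx_1,\ 0)
$$
are steady solutions of (1) with equal energy and the same force $(0,2\nu^{-1/4}\sin kx_1,0)$. They differ pointwise by $O(\nu^{1/4})$, yet $\|u^+-u^-\|_\nu^2\ge2T$.

Theorem 5.1 concerns a fixed model, with the initial condition known to the certifier only through $E_0$. We do not claim that the dependence on the KL term, or that of $N$ on $LT$, is optimal. Corollary 3.7 tests the regularity of one observed flow and says nothing about global regularity in general.

## C Related works

**Generalisation of PIML.** The closest work is Nguyen et al. (2026), from which we take the question, the focus on input-gradient energy, and the physics-informed prior. Residual-based error bounds appear in De Ryck et al. (2024), Hillebrecht and Unger (2022) and Mukherjee et al. (2026). Andre-Sloan et al. (2026) study generalisation of the physics-informed loss for Navier–Stokes, and Katende (2026) certifies residuals under a bounded envelope. Doumèche (2026) derives minimax estimation rates over Sobolev classes, whereas our certificates assume no such class.

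**Certification from a known norm.** Inequality (8) is a quantitative form of the Radon–Riesz principle that weak convergence and convergence of norms imply strong convergence. Related uses of a known norm include the hypercircle method (Prager and Synge, 1947) and direct fidelity estimation (Flammia and Liu, 2011), which also samples according to the weight of the model. Agrawal et al. (2020) use known moment bounds for inference on heavy-tailed means. Gamboa and Roustant (2025) bound Sobolev norms from function values under an assumption on the spectral remainder. Our truncation follows Stampacchia (1965). Combining it with the dissipative budget is what gives access to the unobserved gradient here.

**Observations and Navier–Stokes.** Determining nodes (Foias and Temam, 1984) and nudging (Azouani et al., 2014) use dissipation to turn observations into stability, as Theorem 3.6 does. They require a grid that is refined as $\nu\to0$ and observed continuously in time. The regularity criterion of Balakrishna and Biswas (2022) is the closest precedent for Corollary 3.7. It uses grid values at almost every time, while ours is probabilistic and uses finitely many numbers. The test of Chernyshenko et al. (2007) needs no observations but requires an exponentially small residual. Lemma A.2 places the concentrating vortices of DiPerna and Majda (1987) in an arbitrary smooth background flow.

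**PAC-Bayesian tools.** The second-order exponential inequality in Theorem 3.3 is of the type used by Mhammedi et al. (2019). Lower-tail concentration from a moment comparison follows Oliveira (2016). The exponential domination in Theorem 3.6 follows Casado et al. (2024), and the random-strip argument in Theorem 5.1 adapts Bahadur and Savage (1956).
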